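# When Can the FCI Algorithm Be Interrupted?

Claude

*Autonomous unpublished manuscript*

## Abstract

The anytime Fast Causal Inference (FCI) algorithm of Spirtes (2001) conditions on at most n variables, and its output is generally held to be correct for every n. I prove that this guarantee holds if and only if n ≤ 1. For every n ≥ 2 there is a causal graph, with no hidden variables or selection bias, on which the algorithm can report that a direct cause is not a cause, although every test is answered correctly. For n ≥ 3 this happens whatever the order of the tests. I then replace the second of the algorithm's two adjacency searches. The resulting algorithm conditions on at most n variables and has the originally promised output for every n, even with hidden variables and selection bias. On p variables the new search makes O(p³) tests, with a constant that depends on n and on the maximum degree of the graph left by the first search.

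## 1 INTRODUCTION

A constraint-based algorithm learns about a causal directed acyclic graph (DAG) by looking, for each pair of variables, for a set that makes them conditionally independent. It deletes the edge between the pair when it finds one, and uses the sets it found to orient the remaining edges. The FCI algorithm does this correctly in the presence of latent variables and selection bias (Spirtes, Meek, and Richardson 1999).

Tests with large conditioning sets are numerous and weak, so FCI is often run with a limit n on their size. Theorem 7 of Spirtes (2001) says that such a limit can lose information but cannot produce a false conclusion. Later work repeats this guarantee or builds on it (Colombo et al. 2012, Rohekar et al. 2021, Kocaoglu 2023).

However, FCI draws its conditioning sets from certain neighborhoods of the pair. These are known to contain a separating set whenever one exists, but nothing ensures that they contain a smallest one. If two variables can be separated by n others, does the interrupted algorithm find out? If it does not, are its causal conclusions still true?

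In this paper I show that both questions have an affirmative answer for all DAGs and all runs exactly when n ≤ 1. For larger n the algorithm can deny a true causal relation, and I give an example in which it reverses a true edge.

This differs from previously noted difficulties. Kłopotek (2000) criticized the 1993 formulation of the uninterrupted algorithm. Wienöbst and Liśkiewicz (2020) observed that a truncated search retains edges whose ends no small set separates, which Spirtes's theorem allows. Their algorithm and that of Kocaoglu (2023) assume that there are no latent variables, and avoid the present problem by trying every set of size at most n. The RFCI algorithm (Colombo et al. 2012) protects its orientations with extra tests, but does not promise to find all small separating sets. FCI+ (Claassen, Mooij, and Heskes 2013) finds the true adjacencies of sparse graphs with polynomially many tests, but does not limit the conditioning sets. The local search of Rohekar et al. (2021) does limit them, but its Lemma 1 is contradicted by Example 1 below.

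Trying every set repairs anytime FCI at a cost of order pⁿ tests per remaining edge. I give a repair in which the exponent of p does not depend on n, provided that the first adjacency search leaves a graph of bounded degree. All of the results concern error-free tests. I make no claim about how often the errors occur in practice.

## 2 CAUSAL DAGS AND ANCESTRAL GRAPHS

The vertices of the causal DAG G are divided into observed variables **O**, selection variables **S**, and latent variables **L**. Let p = |**O**|. For a set Z, let An(Z) be the set of ancestors of Z ∪ **S**, each vertex being its own ancestor. For disjoint subsets of **O**, write X ⊥ Y | Z, and say that Z **separates** X and Y, if they are d-separated given Z ∪ **S**. The class **n-O-Equiv**(G) consists of the DAGs with observed variables **O** that agree with G on all such statements with |Z| ≤ n.

The relation X ⊥ Y | Z holds exactly when Z ∪ **S** meets every path from X to Y in the moral graph of An(X ∪ Y ∪ Z) (Lauritzen et al. 1990). Hence a minimal separating set lies in An(X ∪ Y). I also use two standard rules:

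- **Contraction:** X ⊥ W | Z and X ⊥ Y | Z ∪ W imply X ⊥ Y | Z.
- **Intersection:** X ⊥ W | Y and X ⊥ Y | W imply X ⊥ Y | ∅.

The **maximal ancestral graph** (MAG) of G joins two members of **O** when no set separates them. The edge between X and Y has a tail at X if X ∈ An(Y), and an arrowhead at X otherwise. In a MAG, Ant(Z) consists of Z and every vertex with a path to Z on which each edge has a tail at its starting end. The **augmented graph** Γ(Z) joins two members of Ant(Z) when some path between them in Ant(Z) has only colliders in its interior.

Richardson and Spirtes (2002) show that X ⊥ Y | Z is equivalent to each of the following conditions on the MAG.

1. No path from X to Y is **m-connecting** given Z, that is, has no non-collider in Z and has every collider an ancestor of Z.
2. Z meets every path from X to Y in Γ(X ∪ Y ∪ Z).

They also show that an m-connecting path lies in Ant(X ∪ Y ∪ Z).

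A **partial ancestral graph** (PAG) makes claims about ancestors. An arrowhead at Y on an edge between X and Y claims that Y ∉ An(X). An edge X → Y also claims that X is an ancestor of Y and not of **S**. Marking Y as a non-collider between X and W claims that Y ∈ An({X,W}). A circle claims nothing.

Let Q_n be the undirected graph on **O** that joins the pairs not separated by any set of size at most n. A PAG **n-represents** G if its adjacencies are those of Q_n and its claims are true throughout **n-O-Equiv**(G).

## 3 ANYTIME FAST CAUSAL INFERENCE ALGORITHM

Spirtes's theorems concern FCI run with an oracle that answers truthfully for conditioning sets of size at most n and reports dependence for larger sets. With his lettering, the algorithm is as follows. A path ⟨r,s,t⟩ is **unshielded** if r and t are not adjacent.

**Anytime FCI Algorithm**

A) Let Q be the complete graph on **O**.

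B) At each **level** k = 0, …, n, take the ordered adjacent pairs (X,Y) in any order. Test the k-element sets of neighbors of X other than Y. If one separates X and Y, delete the edge and record the set as Sepset(X,Y) = Sepset(Y,X).

C) For each unshielded ⟨r,s,t⟩ with s ∉ Sepset(r,t), put arrowheads at s on both edges. Call the result π₁.

D) Call a path in π₁ **admissible** if each interior vertex is a collider or forms a triangle with its two neighbors on the path. Let Possible-D-Sep(X) be the set of vertices reached from X by admissible paths. For each edge X — Y, test the subsets of size at most n of Possible-D-Sep(X) and of Possible-D-Sep(Y), omitting X and Y. Delete and record as in B).

E), F) Reset all marks to circles and repeat C). The other unshielded triples are non-colliders.

G) Apply five orientation rules, in order of priority, until none applies. Marks other than circles are never changed.

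Only the first two rules need to be stated here. Rule (i) puts an arrowhead at t on an edge between r and t if there is a directed path from r to t. Rule (ii) orients s → t if s is a non-collider on ⟨r,s,t⟩ and the edge from r has an arrowhead at s.

In the **stable** version (Colombo and Maathuis 2014), the neighbor sets used in step B) are frozen at the start of each level.

The orientation steps are not in question, and I rely on two published results about them. Suppose that Q joins exactly the inseparable pairs of some DAG, and that each recorded set separates its pair in that DAG. Then the claims made by steps E) through G) are true of that DAG (Spirtes, Meek, and Richardson 1999). From the same input, the rules and construction of Zhang (2008) produce a MAG with the same separation relations as that DAG.

**Theorem 1:** If n ≤ 1, every run of either version of the anytime FCI algorithm outputs a PAG that n-represents G.

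## 4 ERRORS OF THE INTERRUPTED ALGORITHM

In the following examples there are no latent variables and there is no selection bias.

**Example 1** (n = 5, 24 variables). The edges are X → C → A and X → A, and for i = 1, …, 5,

> X → z_i,  A → a_i → z_i,  z_i → b_i → B,  z_i → b′_i → B.

The set Z = {z₁, …, z₅} separates B from both X and A. The algorithm discovers this for X, which is adjacent to the z_i. It never discovers it for A, because it has already deleted the edges joining the z_i to A and to B. It then sees an unshielded triple ⟨X,A,B⟩ with A ∉ Sepset(X,B), and concludes that A is not a cause of B. Rule (ii) propagates the mistake and orients A → C.

**Example 2** (k ≥ 3, h ≥ 1, and k ≤ n < k·2^h). Each of z₁, …, z_k is the root of a left and a right complete binary tree of depth h, directed away from the root. The trees are otherwise disjoint. Every left leaf is a parent of A and of X, and every right leaf is a parent of B. The other edges are A → X and X → y_i ← z_i for i = 1, …, k.

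**Example 3** (n = 2, 16 variables). For j = 1, 2 the edges are

> c_j → u,  c_j → A,  c_j → X,  u ← q → w,
>
> v → e_j → w,  e_j → X,  w → A → X,
>
> u → w′ → B,  w′ ← q′ → d,  c′₁ → d → v,  c′₂ → v,  c′_j → B.

**Theorem 2:** The anytime FCI algorithm makes the following errors on DAGs without latent variables or selection bias.

(i) For each n ≥ 3 there is a DAG containing A → X on which every run of either version claims that A is not an ancestor of X.

(ii) For n = 2 there is a DAG on which every run of the stable version, and some runs of the original version, make the same error.

(iii) For n = 5 there is a DAG containing C → A on which every run of either version outputs A → C.

(iv) If step D) tries smaller sets first, then for infinitely many p there is a single DAG on p variables that produces the error in (i) for every n with 3 ≤ n ≤ p/4.

Thus Theorem 7 of Spirtes (2001) is false for each n ≥ 2. So is his Theorem 8, which says that the output displays every separation given at most n variables, since in each example the output joins A and B.

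The gap in the published proof is a single step. Spirtes enlarges G to a DAG G_n whose inseparable pairs are the edges of Q_n. He shows that G and G_n agree on conditioning sets of size at most n, and then identifies the full oracle for G_n with the truncated oracle for G. But the full oracle also reports separations given larger sets, and FCI may need them. In Example 1, G₅ = G, and FCI deletes A — B only at level 6.

Lemma 1 of Rohekar et al. (2021) would require a five-element set that separates A from B in Example 1 and contains a neighbor of A or B in Q₄. The only five-element separating set is Z, and it contains no such neighbor.

## 5 CORRECTED ANYTIME ALGORITHM

Latent variables and selection bias are now allowed again. Throughout, Q is a graph on **O** in which every non-adjacent pair has a recorded separating set of size at most n. Thus Q contains Q_n. Call an edge of Q **excess** if it is not in Q_n.

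Say that Q is **saturated** if no subset of a recorded set separates the ends of an edge of Q. Saturation is enough to make the causal claims true.

**Theorem 3:** If Q is saturated, the claims made by steps E) through G) are true throughout **n-O-Equiv**(G). If Q = Q_n, the output n-represents G.

A saturated graph may still have excess edges, and the small sets that separate their ends may be far away. These sets can be calculated from what has already been learned.

In a MAG, say that Z **screens** a set P from a set R if P ∩ R ⊆ Z and P∖Z ⊥ R∖Z | Z. Let **Near**(P,R) be a screen of minimum size that also screens P from every other screen of minimum size. When the first argument is written as a vertex A ∉ R, rather than as a set, only screens that omit A are considered. Lemma 3 shows that Near exists and is found by a maximum flow computation, which requires no tests.

Let M be the MAG that Zhang's construction produces from a saturated Q. An ordered adjacent pair (A,B) has two kinds of **candidate** separating sets.

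1. Choose t₁, …, t_j outside {A,B}, where 0 ≤ j ≤ n. Put Z₀ = ∅ and Z_i = Near(A,{t₁, …, t_i}), computed in M. If each t_i is adjacent in Q to a member of Z_{i−1} ∪ {B}, then Z_j is a candidate.

2. Let D consist of A and its neighbors. Choose E ⊆ D with |E| ≤ n. Choose sets P and R of vertices at distance two from A in Q, with |P| ≤ 2n and |R| ≤ n. Then E ∪ Near(P,R) is a candidate, where Near is computed in M with D deleted.

Candidates that contain A or B, or have more than n members, are discarded. For an illustration, take Example 2 with k = n = 3 and h = 1. If t_i is a right leaf below z_i, then Near(A,{t₁,t₂,t₃}) is the missing set {z₁,z₂,z₃}.

**Corrected Anytime FCI Algorithm**

A), B) As before.

C′) Test each edge against each subset of each recorded set that omits its ends, deleting and recording, until Q is saturated. Do not repeat tests.

D′) Construct M and test the candidates of each ordered adjacent pair. At the first success, delete the edge, record the set, and return to C′). If there is no success, continue.

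E), F), G) As before.

**Theorem 4:** For every G and n, the corrected algorithm conditions on at most n variables and outputs a PAG that n-represents G. If step B) leaves m edges and maximum degree Δ, the number of later tests is at most

> 2ⁿp²m + m(m+1)((n+1)! Δⁿ + Δ^{7n}).

If no observed variable is an ancestor of **S**, the second kind of candidate and the term Δ^{7n} can be omitted.

By Theorem 3, the algorithm may also be interrupted after any completed execution of C′) without making a false causal claim.

Since m ≤ pΔ/2, the bound is O(p³) for fixed n and Δ. The original step D) has no such bound. If p variables form a ring in which each neighboring pair has its own latent common cause, then Δ = 2, every path is admissible, and step D) makes on the order of p^{n+1} tests. Note that the cost of step B) is unchanged, and that Δ can exceed the maximum degree of the true MAG.

Several ingredients come from earlier work. Theorem 3 uses Spirtes's construction of G_n. Lee, Ribeiro, and Kocaoglu (2025) study similar constructions for restricted collections of conditioning sets. Tian, Paz, and Pearl (1998) compute smallest separating sets by flows, and the use of extreme minimum cuts to limit a search is familiar from Marx (2006). The idea of removing an earliest excess edge and starting again is from FCI+. Ramsey, Andrews, and Spirtes (2025) also read candidate sets from a provisional graph. What is added here is a short list of candidates, all of size at most n, that must succeed whenever an excess edge remains.

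## 6 APPENDIX

**Lemma 1:** Suppose G has no latent variables or selection bias. The following hold in every run of either version of anytime FCI.

(a) If T separates r and t, |T| ≤ n, and the members of T remain adjacent to r throughout level |T|, then r — t is deleted by the end of that level. In particular, if r has j ≤ n parents, its edges to non-descendants other than its parents are deleted by level j.

(b) Call s **clean** if its neighbors in π₁ are its neighbors in G. Suppose that s is clean, that s — t is in no triangle of π₁, and that either s is a parent of t or t is the only parent of s. Then no admissible path has a subpath ⟨r,s,t⟩.

Proof. In (a), T is tested unless the edge has already been deleted. Edges of G are never deleted, so this applies to the parents of r.

In (b), for every other neighbor r of s, the triple ⟨r,s,t⟩ is unshielded and is a path of G on which s is a non-collider. So s ∈ Sepset(r,t), and step C) puts no arrowhead at s on s — t. Q.E.D.

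**Proof of Theorem 2.**

*Example 1.* Every vertex except B has at most two parents. Of any two vertices, one is a non-descendant of the other. So by Lemma 1(a), all adjacencies not involving B are correct after level 2.

The set Z separates X and A from B. A set separating X from B must contain, for each i, either z_i or both b_i and b′_i. A set of size at most 5 separating A from B needs a member on each of the five branches from A to B. It therefore omits X, and the paths beginning A ← X → z_i impose the same requirement. Hence for both pairs, Z is the only separating set of size at most 5, and both edges survive level 4.

The set {X,A} separates C from B, and {X,A,b_i,b′_i} separates a_i and z_i from B. By Lemma 1(a), C — B is deleted by level 2, and a_i — B and z_i — B by level 4. At level 5, X — B is deleted with Sepset Z, but Z is not tested for A and B. So π₁ has the adjacencies of G together with A — B.

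Lemma 1(b) applies with t = z₁ and with s any of X, a₁, b₁, b′₁. Hence z₁ is in neither Possible-D-Sep(A) nor Possible-D-Sep(B), and A — B survives step D). Since A ∉ Sepset(X,B), step F) puts an arrowhead at A on A — B.

Sepset(C,B) has at most two members, and there are five directed paths from C to B whose interiors share only A. So A ∈ Sepset(C,B), and A is marked as a non-collider on ⟨C,A,B⟩. It is also a non-collider on each ⟨C,A,a_i⟩, so step F) puts no arrowhead at A on C — A. Rule (i) cannot do so first, because C is the middle of no unshielded triple, and so rule (ii) directs no edge out of C. Hence rule (ii) orients A → C. This proves (iii).

*Example 2.* Every vertex except A, X, and B has at most two parents, and the y_i have no children. So after level 2, all adjacencies that involve a y_i or join two tree vertices are correct.

Let t be a tree vertex and let V ∈ {A,X,B} be non-adjacent to t in G.

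- If V is not a descendant of t, their edge is deleted by level 1.
- If t is a root, its two children on the side of V separate it from V, so the edge is deleted by level 2.
- Otherwise t is neither a root nor a leaf. Its parent and two children separate it from V, so the edge is deleted by level 3.

The set Z = {z₁, …, z_k} separates A and X from B. A set that separates either pair must, for each i, meet every root-to-leaf path in one of the two trees at z_i. Thus Z is the only such set of size at most k, and such a set whose only tree vertices are leaves has more than n members. At level 3 no root is adjacent to A, X, or B, and at later levels the only tree vertices adjacent to them are leaves. Hence π₁ has the adjacencies of G together with A — B and X — B.

Let K consist of A, X, B, and the leaves. I claim that an admissible path from A or B stays in K. By Lemma 1(b) it cannot pass from a leaf to the leaf's parent. The only other exits are the edges X — y_i, which lie in no triangle. So it suffices to show that X ∈ Sepset(r,y_i) for every other neighbor r of X. For r ≠ B, the triple ⟨r,X,y_i⟩ is a path of G on which X is a non-collider. For r = B, the Sepset has at most two members, while k ≥ 3 collider-free paths join y_i to B with only X common to their interiors. This proves the claim, so A — B survives step D).

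On the other hand, step C) makes each y_i a collider between X and z_i. Hence Z ⊆ Possible-D-Sep(X), and step D) deletes X — B. If n = k, the recorded set must be Z. If smaller sets are tried first, the recorded set is minimal. It then omits A, because in the moral graph of An({X,B}) every neighbor of A other than X is a neighbor of X.

In either case step F) makes A a collider on ⟨X,A,B⟩, although A → X is in G. Taking k = n proves (i). Taking k = 3 gives p = 12·2^h − 3, so that n < 3·2^h is equivalent to n ≤ p/4. This proves (iv).

*Example 3.* Deleting u and v leaves no edge between {A,X,w,q,c₁,c₂,e₁,e₂} and {B,w′,q′,c′₁,c′₂,d}. The parents of u are all in the first part, and those of v are all in the second. So a path between the parts has u or v as a non-collider, and {u,v} separates A and X from B.

Suppose that T separates V ∈ {A,X} from B, and that |T| ≤ 2. Consider two families of paths. The first consists of the two paths V ← c_j → u → w′ → B. The second consists of the four paths that begin A ← w ← e_j ← v (or X ← e_j ← v if V = X), and end v ← c′₂ → B or v ← d ← c′₁ → B.

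The families have disjoint interiors, so T has one vertex that blocks all of the first and one that blocks all of the second. The former is u or w′. The latter is v, or else V = A and it is w. If w ∈ T, the path

> A ← c₁ → u ← q → w ← e₁ ← v ← c′₂ → B

is d-connecting. If T = {w′,v}, the path

> V ← c₁ → u → w′ ← q′ → d ← c′₁ → B

is d-connecting. Hence T = {u,v}.

In the moral graph of An(A), the set {A,c₁,c₂} is attached to the rest only through w. In that of An(B), the set {B,c′₁,c′₂} is attached only through w′. So A — v, A — e_j, and B — u are deleted by level 1, and A — B survives step B).

Each of u and v is joined to X by two collider-free paths with disjoint interiors, so both are adjacent to X at the start of level 2. Hence X — B is deleted with Sepset {u,v} in the stable version. The same happens in the original version if (X,B) is the first pair taken at level 2.

Each of v, e₁, e₂, d, and c′₂ has at most two parents, so its false edges to non-descendants are deleted. The moral graph of An(X) shows that {v} separates d and c′₂ from the proper descendants of v, and that {e₁,e₂} separates v from w, A, and X. Together with the deletion of A — e_j, this makes all five vertices clean.

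Lemma 1(b) now applies with t = v and with s any of its four neighbors. So v is in neither Possible-D-Sep(A) nor Possible-D-Sep(B), and A — B survives step D). Step F) makes A a collider on ⟨X,A,B⟩. This proves (ii). Q.E.D.

Following Spirtes's construction of G_n, form G_Q by adding to G a **link** for each edge X — Y of Q:

- X → Y, if X ∈ An(Y) and Y ∉ An(X), and symmetrically;
- X ← L → Y with L a new latent variable, if X ∉ An(Y) and Y ∉ An(X);
- X → S ← Y with S a new selection variable, if X ∈ An(Y) and Y ∈ An(X).

In the last case, acyclicity implies that X and Y are both already ancestors of **S**.

**Lemma 2:** G_Q is a DAG, and for Z ⊆ **O** the set An(Z) contains the same vertices of G in both graphs. If no subset of T ⊆ **O** separates the ends of an edge of Q in G, then T separates the same pairs in G_Q as in G.

Proof. The hypothesis on T passes to its subsets, so by induction it suffices to treat the addition of one link. A link X → Y creates no cycle because Y ∉ An(X). It enlarges no set An(Z), because any such set that contains Y already contains X. The other links add only their new vertex to such sets.

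Adding a link cannot create a separation. Suppose that A ⊥ B | T in G. Let W = An({A,B} ∪ T), and let J be the moral graph of W with T ∪ **S** deleted. For V ∈ {X,Y}, define K_V as follows. It is empty if V ∉ W. Otherwise it is the part of J consisting of V and its parents if the link is into V, and it is {V}∖T if the link is out of V.

Each K_V is a clique of J. Every edge that the link adds to J joins K_X to K_Y, or joins a new latent vertex to K_X ∪ K_Y. So it suffices to show that K_X and K_Y are already connected in J when both are nonempty.

In that case An({X,Y}) ⊆ W. The set (T∖{X,Y}) ∩ An({X,Y}) does not separate X and Y. Hence the moral graph of An({X,Y}) has a path from X to Y whose interior avoids T ∪ **S**.

If X ∉ T, then X ∈ K_X. If X ∈ T, the link is into X, so X has no child in An({X,Y}), and the second vertex of the path is a parent of X. That vertex is outside T. This is clear if it is interior, and if it is Y then the link is out of Y and K_Y ≠ ∅ gives Y ∉ T. So the second vertex is in K_X. The same argument applies at Y. Removing from the path any endpoints that lie in T leaves a path in J from K_X to K_Y. Q.E.D.

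**Proof of Theorem 3.** The ends of each edge of Q are inseparable in G_Q. By saturation and Lemma 2, each recorded set separates its pair in G_Q. So the claims made by steps E) through G) are true of G_Q. Each claim can be expressed by membership or non-membership of observed variables in sets An(Z), so by Lemma 2 it is true of G.

The same graph Q and the same recorded sets are valid and saturated for every member of **n-O-Equiv**(G), so the argument applies to each member. Finally, Q_n is saturated whatever sets have been recorded. Q.E.D.

**Proof of Theorem 1.** By Theorem 3 it suffices to show that step B) ends with Q_n. This is clear for n = 0. Let n = 1, and suppose that A and B are separated by a single vertex but not by ∅.

In the moral graph of An({A,B}) with **S** deleted, the single separating vertices are the observed vertices interior to every path from A to B. Fix one such path, and let V be the first separating vertex on it. If W is B or another separating vertex, then V meets every path from A to W, so A ⊥ W | V.

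The empty set does not separate A and V, since contraction would then give A ⊥ B | ∅. Suppose that A ⊥ V | W for some vertex W. By minimality, W ∈ An({A,V}) ⊆ An({A,B}). If W ≠ B, then A ⊥ B | {V,W}, and contraction gives A ⊥ B | W. So in either case A ⊥ W | V. Intersection gives A ⊥ V | ∅, a contradiction.

Hence V remains adjacent to A, and A — B is deleted at level 1. Q.E.D.

**Lemma 3:** In a MAG, the minimum screens of P from R are the smallest sets that meet every path from P to R in Γ(P ∪ R), and Near(P,R) exists. The same holds for a vertex A in place of P, among sets that omit A.

Proof. Z is a screen exactly when it meets every path from P to R in Γ(P ∪ R ∪ Z). That graph contains Γ(P ∪ R), and equals it if Z ⊆ Ant(P ∪ R). So the part of a screen that lies in Ant(P ∪ R) is a screen, and the first claim follows.

By Menger's theorem there is a family of disjoint paths from P to R such that every minimum cut consists of one vertex from each path. (In the vertex case the paths share only A.) The minimum cut nearest the source, given by the residual graph of a maximum flow, takes the earliest such vertex on every path. Call it Z.

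If a path from P reached a vertex of another minimum cut while avoiding Z, it could be continued to R along a path of the family, still avoiding Z. This is impossible, so Z screens P from that cut. Q.E.D.

**Lemma 4:** Let Z = Near(A,T) and t ∉ Z ∪ {A}. If Z does not separate A and t, then |Near(A,T ∪ {t})| > |Z|.

Proof. Let Z′ = Near(A,T ∪ {t}), and suppose that |Z′| ≤ |Z|. Then Z′ is a minimum screen of A from T. So A ⊥ Z′∖Z | Z, and in particular t ∉ Z′. Both Z and Z′ lie in Γ({A,t} ∪ T), where Z′ meets every path from A to t. Hence A ⊥ t | Z ∪ Z′. Contraction gives A ⊥ t | Z, contrary to hypothesis. Q.E.D.

From now on Q is saturated. Let M_Q be the MAG of G_Q, and let M_n be the MAG obtained in the same way from Q_n. Lemma 2 and the proof of Theorem 3 give the following facts.

- M_Q has the adjacencies of Q, and M_n is M_Q with the excess edges deleted.
- M_n agrees with G on separations given at most n variables.
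- The MAG M constructed by the algorithm has the same separations as M_Q. Since Near is defined by separations alone, it may be regarded as computed in M_Q.

Let U = **O** ∩ An(∅) be the set of observed ancestors of **S**. In both M_Q and M_n, Ant(U) = U and all edges within U are undirected.

**Lemma 5:** If Q has an excess edge, but none with both ends in U, then some candidate of the first kind separates its pair in G.

Proof. List **O**∖U with ancestors in G before their descendants. Add these vertices to U one at a time until the set first contains both ends of an excess edge A — B, with B the vertex just added. Let W be the set before B was added. Then Ant(W) = W in both M_Q and M_n, and the two MAGs coincide on W. So they have the same separations and the same sets Ant within W.

In M_n, let J = Γ({A,B}), and let R be the set of neighbors of B in J. All vertices of J except B lie in W. Some set Z° of at most n vertices of J separates A from B in J. Thus A ∉ R, and Z° meets every path from A to R in J. It follows that Z° screens A from every T ⊆ R in M_n, and hence in M_Q. So for each T ⊆ R, the set Z = Near(A,T) has at most n members. By Lemma 3 it lies in Ant({A} ∪ T), and therefore in J and in W.

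Suppose that Z does not separate A and B in G. Then M_n has a path from B to A that is m-connecting given Z, and all its vertices are in J. Let t be the first vertex after B that is not in Z. The vertices between B and t are in Z, so they are colliders. Hence t ∈ R, and t is adjacent in Q to a member of Z ∪ {B}. The rest of the path m-connects t and A given Z, in M_n and hence in M_Q. By Lemma 4, adding t to T strictly increases |Near(A,T)|.

Start from T = ∅ and repeat this step. The size of Near(A,T) never exceeds n, so after at most n additions Near(A,T) separates A and B. By construction it is a candidate of the first kind. Q.E.D.

**Lemma 6:** In an undirected graph, suppose that the minimum screens of P° from R° have size k. Then there are P ⊆ P° and R ⊆ R°, with |P| ≤ 2k and |R| = k, such that Near(P,R) has size k and screens P° from R°.

Proof. Fix k disjoint paths from P° to R°, with first vertices P₀ and last vertices R. For P₀ ⊆ P ⊆ P°, each minimum screen of P from R consists of one vertex on each fixed path. For two such sets, write Z ≤ Z′ if on every fixed path the vertex of Z comes no later than that of Z′. The definition of Near implies that Near(P,R) ≤ Z′ for every minimum screen Z′ of P from R.

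If Z ≤ Z′, then a path to R that avoids Z′ also avoids Z. Otherwise, following a fixed path from P₀ to the vertex of Z that it meets would give a route from P₀ to R that avoids Z′.

For x ∈ P°, let Z_x = Near(P₀ ∪ {x},R). For each fixed path choose an x for which the vertex of Z_x on that path is latest. Let P consist of P₀ and the chosen vertices, and let Z = Near(P,R). For each chosen x, Z is a minimum screen of P₀ ∪ {x} from R, so Z_x ≤ Z. By the choice of these vertices, Z_x ≤ Z for every x ∈ P°. By the previous paragraph, Z screens P° from R.

Let Z′ be a minimum screen of P° from R°. It is also a minimum screen of P from R, so Z ≤ Z′. A path from P° to R° that avoided Z would meet Z′. It could then be continued along a fixed path to R, still avoiding Z, which is impossible. Q.E.D.

**Lemma 7:** If an excess edge has both ends in U, then some candidate of the second kind separates its pair in G.

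Proof. Let H and H₀ be the restrictions of Q and Q_n to U. Within U, separation in M_Q is ordinary separation in H, and separation in M_n is ordinary separation in H₀. For a pair in U, the part of a separating set that lies in U is also a separating set.

Consider the partitions (U₁,Z,U₂) of U such that |Z| ≤ n, no edge of H₀ joins U₁ to U₂, and the set F of edges of H joining U₁ to U₂ is nonempty. The excess edge provides one. Choose one with |F| least, and fix an edge A — B of F with A ∈ U₁.

I claim that for every edge X — Y of F with Y ∈ U₂, the vertex Y is adjacent to A. Suppose not. Then Sepset(A,Y) gives a partition (V₁,T,V₂) of U such that |T| ≤ n, A ∈ V₁, Y ∈ V₂, and no edge of H joins V₁ to V₂. For j = 1, 2 put

> C_j = U_j ∩ V_j,  Z_j = (Z∖V_{3−j}) ∪ (T ∩ U_j).

Then |Z₁| + |Z₂| = |Z| + |T| ≤ 2n, so |Z_j| ≤ n for some j. An edge of H from C_j to a vertex outside C_j ∪ Z_j cannot end in V_{3−j}. It therefore ends in U_{3−j} and belongs to F.

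So C_j, Z_j, and the rest of U form a partition whose crossing edges all lie in F. If j = 1 they include A — B, but not X — Y, since X ∉ V₁. If j = 2 they include X — Y, but not A — B, since B ∉ V₂. Either case contradicts the choice of F. This proves the claim.

Let D consist of A and its neighbors in Q, and write H − D for H with the vertices of D deleted. By the claim, H − D has no edge between U₁ and U₂. Let P° and R° be the sets of vertices of U∖D that are adjacent in H₀ to D ∩ U₁ and to D ∩ U₂ respectively. These vertices are at distance two from A in Q. Also P° ⊆ U₁ ∪ Z and R° ⊆ U₂ ∪ Z, so Z∖D screens P° from R° in H − D.

Apply Lemma 6 in H − D. It gives sets P and R, with |P| ≤ 2n and |R| ≤ n, such that Z′ = Near(P,R) screens P° from R° and |Z′| ≤ |Z∖D|. Put E = Z ∩ D. Then E ∪ Z′ has at most n members and omits A and B.

Take a path in H₀ from A to B that avoids E. Among its visits to D there are two successive ones with the first in U₁ and the second in U₂. These are not adjacent in H₀, so the part of the path strictly between them runs from P° to R° in H − D, and meets Z′. Hence E ∪ Z′ separates A and B in H₀, and therefore in G.

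It remains to check that the algorithm computes such a Z′. Two MAGs have the same separations exactly when they have the same adjacencies, the same unshielded colliders, and the same collider status for the discriminated vertex on every path that is discriminating in both (Spirtes and Richardson 1996). Each condition concerns only the edges among the vertices of a pair, triple, or path, and so passes to induced subgraphs, which are again MAGs. Thus M − D and M_Q − D have the same separations. In M_Q − D, the minimum screens of P from R lie in U∖D by Lemma 3, and separation there is separation in H − D. So Near(P,R) computed in M − D satisfies the definition of Near(P,R) in H − D. Q.E.D.

**Proof of Theorem 4.** Every test uses at most n conditioning variables, so no edge of Q_n is deleted. Q is saturated whenever D′) begins. By Lemmas 5 and 7, D′) deletes an edge unless Q = Q_n. So the algorithm ends with Q_n, and by Theorem 3 its output n-represents G. If U is empty, only Lemma 5 is needed.

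There are fewer than p² recorded sets, each with at most 2ⁿ subsets. So all executions of C′) together make at most 2ⁿp²m tests.

The number of edges falls between successive executions of D′), so these executions examine at most m(m+1) ordered pairs in total. For candidates of the first kind, |Z_i| ≤ i, because {t₁, …, t_i} is itself a screen. There are thus at most (i+1)Δ choices of t_{i+1}, and the number of candidates is at most the sum of j!Δ^j over 0 ≤ j ≤ n. This is at most (n+1)!Δⁿ.

For candidates of the second kind, at most Δ − 1 vertices are available for E, and at most Δ² − 1 for P and R. A set of size N has at most (N+1)^k subsets of size at most k. So there are at most Δⁿ·Δ^{4n}·Δ^{2n} = Δ^{7n} such candidates. Q.E.D.

## References

Claassen, T., Mooij, J., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*.

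Colombo, D., and Maathuis, M. (2014). Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, **15**.

Colombo, D., Maathuis, M., Kalisch, M., and Richardson, T. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, **40**, 294-321.

Kłopotek, M. (2000). On a deficiency of the FCI algorithm learning Bayesian networks from data. *Demonstratio Mathematica*, **33**(1).

Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *Advances in Neural Information Processing Systems*, **36**.

Lauritzen, S., Dawid, A. P., Larsen, B., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, **20**, 491-505.

Lee, K., Ribeiro, B., and Kocaoglu, M. (2025). Constraint-based causal discovery from a collection of conditioning sets. *Proceedings of the 41st Conference on Uncertainty in Artificial Intelligence*, 2486-2516.

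Marx, D. (2006). Parameterized graph separation problems. *Theoretical Computer Science*, **351**, 394-406.

Ramsey, J., Andrews, B., and Spirtes, P. (2025). Efficient latent variable causal discovery: combining score search and targeted testing. arXiv:2510.04263.

Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, **30**, 962-1030.

Rohekar, R., Nisimov, S., Gurwicz, Y., and Novik, G. (2021). Iterative causal discovery in the possible presence of latent confounders and selection bias. *Advances in Neural Information Processing Systems*, **34**.

Spirtes, P. (2001). An anytime algorithm for causal inference. *Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics*, 278-285.

Spirtes, P., Meek, C., and Richardson, T. (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In C. Glymour and G. Cooper (eds.), *Computation, Causation and Discovery*. MIT Press.

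Spirtes, P., and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *Proceedings of the Sixth International Workshop on Artificial Intelligence and Statistics*.

Tian, J., Paz, A., and Pearl, J. (1998). Finding minimal d-separators. Technical Report R-254, University of California, Los Angeles.

Wienöbst, M., and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *Proceedings of the 34th AAAI Conference on Artificial Intelligence*.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, **172**, 1873-1896.
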